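# How Many Utilities Must a Fair Classifier See?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A classifier that guarantees group envy-freeness or group equitability without seeing anyone's utilities is known to be trivial. We ask how many of the $n$ individuals must be consulted to escape this impossibility. We keep its requirement that the randomized classifier be exactly fair for every utility profile, and we ask that a given classifier be nearly preserved whenever it is fair with a constant margin.

For group envy-freeness on any family $\mathcal G$ of pairs of large, possibly overlapping groups, $O(\log n+\log|\mathcal G|)$ individuals suffice. For a fixed number of disjoint groups, order $\log n$ is necessary if and only if the constraints contain a directed cycle. Group equitability behaves in the opposite way. Its cost does not grow with $n$, but it can be linear in the number of groups, even when each group contains half of the population.

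**KEYWORDS:** Group envy-freeness, group equitability, post-processing, query complexity

## 1 INTRODUCTION

Fairness notions from economics judge a decision by what it is worth to the person who receives it. Hossain, Mladenovic, and Shah [7] brought two such notions to multiclass classification. *Group envy-freeness* asks that the members of one group, on average, like their own outcomes at least as much as those of another group. *Group equitability* asks that the groups have the same average utility.

Both notions depend on utilities, which are costly to elicit. Theorem 3 of [7] shows that they cannot be ignored. Take two disjoint groups and a classifier built without access to utilities. To rule out envy by the first group, it must give each of its members the average lottery of the second. To guarantee equitability, it must give both groups the uniform lottery. At the other extreme, if all utilities are known, the best fair classifier solves a linear program.

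The obvious compromise is to survey a sample, deploy the desired classifier if it looks fair, and otherwise use the uniform lottery. This loses the guarantee. The sample is occasionally misleading, so the resulting lotteries have positive envy. The error could be offset by a fallback with strictly negative envy, but none need exist. If two groups have identical utilities, their envies for each other always sum to zero.

This leaves the following question: *How many individuals' utilities must a classifier see in order to be both useful and exactly fair for every utility profile?*

### 1.1 Our Contributions

Section 3 defines a post-processor that receives a classifier $h$ and may query individuals' utilities. Its lotteries must always be exactly fair, and must be close to $h$ when $h$ is fair with a margin. The table gives the worst-case number of queries, for constant margin, accuracy, and number of classes.

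| | A fixed number of equal, disjoint groups | $g$ overlapping groups of size $\Omega(n)$ |
|---|---|---|
| Group envy-freeness | $\Theta(\log n)$ if the constraints have a cycle, and $O(1)$ otherwise | $O(\log n+\log g)$ |
| Group equitability | $O(1)$ | At least $g-1$ for some groups |

Section 4.1 proves our main result, the logarithmic upper bound for arbitrary large groups. Its key step is that a sample which makes $h$ look fair, however misleading its utilities are, certifies that some other classifier has strictly negative envy on every constraint. The only condition is that the sample be balanced, which can be checked without utilities. The certified slack is of order $1/n$, and it pays for the errors of a second sample of size $O(\log n)$.

Section 4.2 shows that this dependence on $n$ is optimal, including its scaling $\gamma^{-2}\log n$ with the margin $\gamma$. In particular, no survey of bounded size lets an exactly envy-free procedure reliably give two groups with opposite tastes their preferred outcomes. Section 4.3 removes the dependence on $n$ for acyclic constraints.

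Section 5 treats group equitability. Together, the results show that neither notion is uniformly cheaper to guarantee than the other.

### 1.2 Related Work

*Envy-freeness in classification.* Balcan et al. [1] prove generalization bounds for individual envy-freeness. The closest work is [7], whose Theorem 3 is the zero-query case of our problem. Its Theorem 4 gives approximate fairness with high probability, from a sample logarithmic in the number of constraints. We keep that logarithmic dependence and remove both the additive error and the failure probability from the fairness guarantee. In exchange, our loss guarantee requires a margin. We know of no earlier bounds for exact fairness between zero queries and full access.

*Fairness from samples.* Post-processing for equalized odds is due to Hardt et al. [6]. Xue et al. [17] calibrate constraints so that they hold with a prescribed probability. Procaccia et al. [14] maintain envy-freeness under unknown values by finding slack in the constraints, and Li et al. [9] find envy-free allocations from noisy queries. Both guarantees hold with high probability. Chzhen and Schreuder [2] use ranks to obtain exact demographic parity on average over the sample. This is the sense of exactness that we use, but their constraint involves no unknown utilities.

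*Exact simulation.* Bernoulli factories [8] turn samples into exact guarantees, and Dughmi et al. [4] use them to obtain exact incentive compatibility. Nacu and Peres [10] show that fast factories compute analytic functions. Our lower bound for envy-freeness is a quantitative obstruction of this kind. Offsetting a small violation by a small amount of strict slack is familiar from mechanism design [12]. Our difficulty is that the slack may not exist, and must be found from a sample that cannot be trusted.

## 2 PRELIMINARIES

Let $N$ be a set of $n$ individuals, let $[d]$ be the set of classes with $d\ge2$, and let $\Delta\subseteq\mathbb R^d$ be the probability simplex. For a multiset $S$ of individuals, $\mathbb A_S$ denotes the average over $x\in S$. Samples are drawn uniformly with replacement.

**Classifiers:** A classifier is a map $h:N\to\Delta$. We write $\mathcal U$ both for the uniform lottery and for the classifier that always assigns it. The *distance* between two classifiers is the largest total variation distance between the lotteries they give to an individual. Classifiers at distance $\epsilon$ differ by at most $\epsilon$ in any loss with values in $[0,1]$. Note that $\mathcal U+\Lambda(h-\mathcal U)$ is a classifier for every $\Lambda\in[-1/d,1]$.

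**Utilities:** As in [7], utilities are nonnegative and sum to one. Thus a *profile* $u$ gives each individual $x$ a vector $u_x\in\Delta$, and she values a lottery $p$ at $\langle u_x,p\rangle$.

**Groups:** The groups $G_1,\dots,G_g$ are known nonempty sets that cover $N$. The constraints form a directed graph $\mathcal G$ on $[g]$ without loops or isolated vertices, and $|\mathcal G|$ is its number of arcs. Let $q_j(h)=\mathbb A_{G_j}h(x)$, and define

$$\mathrm{envy}_{ij}(h)=\mathbb A_{G_i}\langle u_x,\,q_j(h)-h(x)\rangle,\qquad \mathrm{gain}_C(h)=\mathbb A_C\langle u_x,\,h(x)-\mathcal U\rangle .$$

A classifier is *group envy-free* if $\mathrm{envy}_{ij}(h)\le0$ on every arc $(i,j)$. It is *group equitable* if $\mathrm{gain}_{G_i}(h)=\mathrm{gain}_{G_j}(h)$ on every arc. Envy extends linearly to all maps $N\to\mathbb R^d$ and vanishes on constant maps.

Let $\omega_i(x)=(n/|G_i|)\,\mathbb 1[x\in G_i]$, so that $\mathbb A_{G_i}[\,\cdot\,]=\mathbb A_N[\omega_i\,\cdot\,]$. A sample $S$ from $N$ gives the unbiased estimate

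$$\mathrm{envy}^S_{ij}(h)=\mathbb A_S\big[\omega_i(x)\langle u_x,\,q_j(h)-h(x)\rangle\big].$$

## 3 POST-PROCESSING WITH FEW QUERIES

A *post-processor* knows the groups, the graph $\mathcal G$, and a classifier $h$. A *query* names an individual $x$ and reveals $u_x$. The post-processor may be randomized and adaptive, and it outputs a classifier $\hat h$. Its cost is the largest number of queries in any run.

Under profile $u$, individual $x$ faces the lottery $\bar h_u(x)=\mathbb E[\hat h(x)]$. As for any randomized classifier, fairness is evaluated on these lotteries. Fix a margin $\gamma\in(0,1]$ and an accuracy $\epsilon\in(0,1/4]$.

**Definition 1.** *A post-processor is **sound** for a fairness notion if $\bar h_u$ satisfies that notion for every profile $u$. It is **faithful** if $\bar h_u$ is within distance $\epsilon$ of $h$ whenever $h$ has margin $\gamma$ under $u$.*

For group envy-freeness, *margin $\gamma$* means that $\mathrm{envy}_{ij}(h)\le-\gamma$ on every arc. The margin for equitability is defined in Section 5. Soundness is required whether or not the margin holds.

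## 4 GROUP ENVY-FREENESS

### 4.1 Logarithmically Many Queries Suffice

Suppose every group has at least $\alpha n$ members. Put

$$\eta=\frac{\gamma}{10},\qquad k=\Big\lceil\frac{4}{(\alpha\eta)^2}\Big\rceil,\qquad \rho=\frac1{2dn}.$$

We first construct a small family of classifiers that does not depend on utilities. Lemma 1 shows that this family can absorb the bias of any sample. Lemma 2 converts that into strictly negative envy, and Theorem 1 uses it to pay for sampling errors.

For a distribution $\lambda$ on arcs, define

$$L_\lambda(x)=\sum_{(i,j)}\lambda_{ij}\,\omega_i(x),\qquad M_\lambda(x)=\sum_{(i,j)}\lambda_{ij}\,\omega_i(x)\,q_j(h),\qquad f_\lambda(x)=\frac{M_\lambda(x)}{L_\lambda(x)},$$

with $f_\lambda(x)=\mathcal U$ when $L_\lambda(x)=0$. Thus $f_\lambda$ gives each individual an average of the lotteries with which her groups compare themselves, and $M_\lambda=L_\lambda f_\lambda$ everywhere.

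Let $\mathcal F$ consist of the classifiers $f_\lambda$ for which $\lambda$ is the empirical distribution of a sequence of $k$ arcs. Then $|\mathcal F|\le|\mathcal G|^k$. For a multiset $S$ and a classifier $f$, let

$$B_{ij}(f)=(\mathbb A_N-\mathbb A_S)\big[\omega_i(x)\langle u_x,\,q_j(h)-f(x)\rangle\big].$$

**Lemma 1.** *For every profile $u$ and every nonempty multiset $S$, some $f\in\operatorname{conv}\mathcal F$ has $B_{ij}(f)\le\eta$ on all arcs.*

*Proof.* Each $B_{ij}$ is affine in $f$. By the minimax theorem, it suffices to find, for each distribution $\lambda$ on arcs, some $f\in\mathcal F$ with

$$\sum_{(i,j)}\lambda_{ij}B_{ij}(f)=(\mathbb A_N-\mathbb A_S)\langle u_x,\,M_\lambda(x)-L_\lambda(x)f(x)\rangle\le\eta. \tag{1}$$

Let $\mu$ be the empirical distribution of $k$ independent draws from $\lambda$. Since $M_\mu=L_\mu f_\mu$, at every $x$ we have

$$|\langle u_x,M_\lambda-L_\lambda f_\mu\rangle|\le|\langle u_x,M_\lambda-M_\mu\rangle|+|L_\mu-L_\lambda|.$$

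Each term on the right is the deviation of an average of $k$ independent variables in $[0,1/\alpha]$ from its mean. Each therefore has expectation at most $1/(2\alpha\sqrt k)$. Averaging over $N$ and over $S$, the left side of (1) at $f=f_\mu$ has expectation at most $2/(\alpha\sqrt k)\le\eta$. Some $\mu$ therefore satisfies (1). ∎

Call $S$ *balanced* if

$$\|\mathbb A_S[\omega_jf]-q_j(f)\|_\infty\le\eta\quad\text{for all }j\in[g]\text{ and }f\in\mathcal F\cup\{h\}.$$

This condition extends to $\operatorname{conv}\mathcal F$, and it can be checked without queries.

Let $c_S(x)$ be the fraction of entries of $S$ equal to $x$. Define the *repair* associated with $f$ by

$$R_f(x)=\mathcal U+\rho\big[\,n\,c_S(x)\,(h(x)-f(x))+f(x)-\mathcal U\,\big].$$

Its coordinates sum to one and are at least $(1-\rho)/d-\rho n\ge0$, so it is a classifier. Individuals outside $S$ move slightly toward $f$. Those in $S$ absorb the difference between $h$ and $f$, so that the group averages move approximately toward those of $h$.

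**Lemma 2.** *If $S$ is balanced, then for every profile, every $f\in\operatorname{conv}\mathcal F$, and every arc,*

$$\mathrm{envy}_{ij}(R_f)\le\rho\big(\mathrm{envy}^S_{ij}(h)+B_{ij}(f)+2\eta\big).$$

*Proof.* Let $\bar u_i=\mathbb A_N[\omega_iu_x]\in\Delta$. By linearity and the identity $\mathbb A_N[n\,c_S\,\cdot\,]=\mathbb A_S[\,\cdot\,]$,

$$\frac{\mathrm{envy}_{ij}(R_f)}{\rho}=\big\langle\bar u_i,\ \mathbb A_S[\omega_jh]-\mathbb A_S[\omega_jf]+q_j(f)\big\rangle-\mathbb A_S[\omega_i\langle u_x,h-f\rangle]-\mathbb A_N[\omega_i\langle u_x,f\rangle].$$

By balance, the first term is at most $\langle\bar u_i,q_j(h)\rangle+2\eta$. The right side is therefore at most

$$2\eta+\mathbb A_N[\omega_i\langle u_x,q_j(h)-f\rangle]+\mathbb A_S[\omega_i\langle u_x,f-h\rangle].$$

The last term equals $\mathrm{envy}^S_{ij}(h)-\mathbb A_S[\omega_i\langle u_x,q_j(h)-f\rangle]$, which proves the claim. ∎

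Neither lemma assumes that the utilities in $S$ resemble those of the population.

**Theorem 1.** *Suppose every group has at least $\alpha n$ members. There is a sound and faithful post-processor for group envy-freeness that makes*

$$O\!\left(\frac{\log(2|\mathcal G|)}{(\alpha\gamma)^4}+\frac{\log(nd/\epsilon)}{(\alpha\gamma)^2}\right)$$

*nonadaptive queries. If $h$ has margin $\gamma$, it outputs $h$ itself with probability at least $1-\epsilon$.*

*Proof.* Let $\delta=\min\{\epsilon/3,\rho\eta\}$. Let $m$ be the least integer such that

$$8d\,|\mathcal G|^{k+1}e^{-m\alpha^2\eta^2/2}\le\delta.$$

This $m$ is within the stated bound. Query two independent samples $S$ and $T$ of size $m$, and proceed as follows.

1. If $S$ is not balanced, or $\mathrm{envy}^S_{ij}(h)>-9\eta$ on some arc, output $\mathcal U$.
2. Otherwise, if $\mathrm{envy}^T_{ij}(h)\le-9\eta$ on all arcs, output $h$.
3. Otherwise, let $B^T_{ij}$ be $B_{ij}$ with $\mathbb A_N$ replaced by $\mathbb A_T$. Output $R_f$, where $f\in\operatorname{conv}\mathcal F$ minimizes $\max_{(i,j)}B^T_{ij}(f)$.

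Call a sample *accurate* if it estimates $\mathbb A_N[\omega_i\langle u_x,q_j(h)-f\rangle]$ within $\eta$ for every arc and every $f\in\mathcal F\cup\{h\}$. Accuracy also extends to $\operatorname{conv}\mathcal F$. By Hoeffding's inequality and a union bound, a sample is inaccurate with probability at most $\delta$. Since $g\le2|\mathcal G|$, it is also unbalanced with probability at most $\delta$.

Suppose $h$ has margin $\gamma=10\eta$. If $S$ is balanced and both samples are accurate, the output is $h$. This has probability at least $1-3\delta\ge1-\epsilon$, which proves faithfulness.

For soundness, fix any profile and condition on any value of $S$. If Step 1 applies, every envy is zero. Otherwise, suppose first that $T$ is accurate. If the output is $h$, all its envies are at most $-8\eta$. If the output is $R_f$, then Lemma 1 and accuracy give $B^T_{ij}(f)\le2\eta$, and hence $B_{ij}(f)\le3\eta$, on all arcs. By Lemma 2,

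$$\mathrm{envy}_{ij}(R_f)\le\rho(-9\eta+3\eta+2\eta)=-4\rho\eta.$$

If $T$ is inaccurate, every envy is still at most $1$. The conditional expected envy on each arc is therefore at most

$$-4\rho\eta(1-\delta)+\delta<0.$$

Averaging over $S$ completes the proof. ∎

The proof also shows that the realized output $\hat h$ is group envy-free with probability at least $1-\delta$. The usual high-probability guarantee is thus retained. We next combine the post-processor with loss minimization.

**Corollary 1.** *Let $\mathcal H$ be a finite family of classifiers, and let the loss be known and take values in $[0,1]$. With $O((\alpha\gamma)^{-2}\log|\mathcal H|)$ queries added to the bound of Theorem 1, one obtains a randomized classifier that is group envy-free for every profile. Its loss exceeds that of any mixture over $\mathcal H$ with margin $\gamma$ by at most $\epsilon$.*

*Proof.* A preliminary sample estimates every envy of every member of $\mathcal H$ within $\gamma/4$, with probability at least $1-\epsilon/2$. The same then holds for all mixtures. Choose the mixture of least loss whose estimated envies are at most $-3\gamma/4$, or $\mathcal U$ if there is none.

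When the estimates are accurate, every mixture with margin $\gamma$ is a candidate, and every candidate has margin $\gamma/2$. Apply Theorem 1 with parameters $\gamma/2$ and $\epsilon/2$. Soundness holds conditionally on every preliminary sample. ∎

A family of Natarajan dimension $D$, restricted to $N$, has $\log|\mathcal H|\le D\log(nd^2)$ [16]. The corollary therefore covers the mixtures of linear one-vs-all classifiers used in [1, 7].

### 4.2 Impossibility of a Bounded Sample

The term $\log n$ in Theorem 1 comes from the small size of the repair. We show that no other method avoids it. The following lemma uses the standard truncation argument for extrapolating analytic functions; see, for example, [3].

**Lemma 3.** *Let $\Phi$ be a real polynomial with $|\Phi(z)|\le2e^{A|z|^2}$ for all $z\in\mathbb C$. Suppose $\Phi(-1)\ge1/2$ and $|\Phi|\le6^{-k}/4$ on $[1,3]$, where $k\ge1$ is an integer. Then $e^{1296A}\ge2^{k-5}$.*

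*Proof.* By Cauchy's estimate on $|z|=36$, the coefficient of $z^j$ has absolute value at most $2e^{1296A}36^{-j}$. Let $P$ be the part of $\Phi$ of degree below $k$. On $|z|\le3$,

$$|\Phi-P|\le\zeta:=4e^{1296A}12^{-k}.$$

A polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded at $-3$ by the Chebyshev value $T_k(3)\le6^k$ [15]. Shifting the interval gives $|P(-1)|\le6^k(6^{-k}/4+\zeta)$. Hence

$$\tfrac12\le\tfrac14+2\cdot6^k\zeta=\tfrac14+8e^{1296A}2^{-k}.\qquad∎$$

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\mathcal G$ contain a directed cycle, and let the $g$ groups be disjoint and of the same even size $b$. Suppose $\gamma\le1/(3dg)$ and $b\gamma^3\ge C_0$. Then there is a classifier $h$ for which every sound and faithful post-processor for group envy-freeness has cost at least*

$$\frac{c_0\log(b\gamma^3)}{(d\gamma)^2}.$$

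*If every realized output must be group envy-free, the cost is at least $b/4$.*

*Proof.* We use utilities $u_x=\mathcal U+v_x(e_1-e_2)/d$ with $v_x\in\{-1,1\}$, where $e_1,e_2$ are standard basis vectors. For a classifier $f$, let $r(x)=f(x)_1-f(x)_2\in[-1,1]$ and $Q_i=\mathbb A_{G_i}r(x)$. Then

$$d\cdot\mathrm{envy}_{ij}(f)=\mathbb A_{G_i}\big[v_x(Q_j-r(x))\big]. \tag{2}$$

*The instance.* Let $1\to2\to\dots\to c\to1$ be a shortest cycle. There are no other arcs among its vertices. The classifier $h$ uses only classes 1 and 2, so it is determined by $r$.

- On $G_i$ with $i<c$, set $v_x=1$ and $r(x)=1-(i-1)/c$.
- On $G_c$, set $r(x)=-1$ and leave the signs $v_x$ unknown.
- In every other group, set $v_x=r(x)=1$ on one half and $v_x=r(x)=-1$ on the other.

For $h$, expression (2) is at most $-1/c$ on every arc that does not leave $c$. On an arc $(c,j)$ it equals $(Q_j+1)\mathbb A_{G_c}v_x$, where $Q_j\ge0$. Thus $h$ has margin $\gamma$ whenever $\mathbb A_{G_c}v_x\le-d\gamma$.

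Fix a sound and faithful post-processor of cost $s$, and put $\theta=2d\gamma\le1/3$. Draw the signs in $G_c$ independently with mean $t$. Let $D(t)$ be the expected value of $Q_1-Q_c$ for the output, over both the signs and the post-processor's randomness.

*$D$ is small on $[\theta,3\theta]$.* Soundness on the path $1\to\dots\to c$ gives $Q_1\ge Q_c$ for $\bar h_u$, for every choice of signs. In particular, $D(t)\ge0$. Soundness on the arc $(c,1)$ gives

$$0\ge tD(t)+\mathbb E\,\mathbb A_{G_c}\big[(v_x-t)(Q_1-r(x))\big].$$

Condition on the random choices and the answers received. The output is then fixed, and each unqueried sign still has mean $t$. So only the queried individuals contribute to the last term, and it is at least $-4s/b$. Hence

$$0\le D(t)\le\frac{4s}{b\theta}\qquad\text{for }t\in[\theta,3\theta]. \tag{3}$$

*$D$ is large at $-\theta$.* When $t=-\theta$, Chebyshev's inequality shows that the margin fails with probability at most $4/(b\theta^2)\le1/2$. When the margin holds, faithfulness gives $Q_1-Q_c\ge2-4\epsilon\ge1$ for $\bar h_u$. Otherwise this difference is nonnegative. Thus $D(-\theta)\ge1/2$.

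*$D$ grows slowly.* With its random choices fixed, the post-processor is a decision tree of depth at most $s$ on the unknown signs. We may assume it repeats no query. The probability of a leaf is a product of factors $(1\pm t)/2$, and its value of $Q_1-Q_c$ lies in $[-2,2]$. So $D$ is a polynomial, and induction on the depth gives, for complex $z$,

$$|D(z)|\le2\Big(\frac{|1+z|+|1-z|}{2}\Big)^s\le2(1+|z|^2)^{s/2}\le2e^{s|z|^2/2}.$$

Now let $Y=b\theta^3\ge b\gamma^3$. If $s\ge\theta^{-2}\sqrt Y$, the claimed bound holds. Otherwise the upper bound in (3) is at most $4/\sqrt Y$. Apply Lemma 3 to $\Phi(z)=D(\theta z)$, with $A=s\theta^2/2$ and $k=\lfloor\log_6(\sqrt Y/16)\rfloor$. For large enough $C_0$, this gives $s\theta^2=\Omega(\log Y)$, as required.

For the last statement, set all signs in $G_c$ to $-1$. By faithfulness, some run outputs a classifier with $Q_1-Q_c\ge1$. Change the unqueried signs in $G_c$ to $+1$. The same run is still possible, and (2) on the arc $(c,1)$ is now at least $1-4s/b$. Therefore $s\ge b/4$. ∎

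Fix $d$, $\epsilon$, and a graph with a cycle. For small $\gamma$ and all sufficiently large $n=gb$, Theorems 1 and 2 give the tight bound $\Theta(\gamma^{-2}\log n)$.

### 4.3 Acyclic Constraints

Group envy-freeness permits one-way protection, a feature emphasized in [7]. We show that acyclic constraints can be met at a cost independent of $n$.

Our tool is a threshold test that may take slightly negative values. A *coin of mean $a$* is a $\{-1,1\}$-valued random variable with that mean. Any unbiased estimate of $a$ with values in $[-1,1]$ gives such a coin by randomized rounding. The function $\psi$ below solves Stein's equation for the binomial distribution [5].

**Lemma 4.** *Fix $m\ge1$ and $\tau\in(0,1]$. Among $m$ independent coins of mean $a$, let $X$ count the values $+1$, and let $X'$ count them among the first $m-1$ coins. There are functions $F$ and $\psi$, not depending on $a$, with values in $[-e^{-m\tau^2/2},1]$ and $[0,1]$ respectively, such that $\phi(a)=\mathbb EF(X)$ satisfies:*

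1. *$a\,\mathbb E\psi(X')=\tau\phi(a)$ for all $a\in[-1,1]$;*
2. *$a\,\phi(a)\ge\tau\phi(a)^2$ for all $a\in[-1,1]$;*
3. *$\phi(a)\ge1-2e^{-m\eta^2/2}$ whenever $0<\eta\le\tau$ and $a\ge\tau+\eta$.*

*Proof.* Let $\pi$ be the probability that $2X/m-1\ge\tau$ when $a=0$, and set

$$F(j)=\mathbb 1[2j/m-1\ge\tau]-\pi.$$

Hoeffding's inequality gives the range of $F$ and part 3. For $0\le l<m$, define

$$W_l=\sum_{j>l}\binom mjF(j),\qquad \psi(l)=\tau W_l\Big/\binom{m-1}{l}.$$

Consider the sequences $F(j)$ and $2j/m-1-\tau F(j)$. Each sums to zero under the weights $\binom mj$. Each is nondecreasing below the threshold and nonnegative from the threshold on, so it is first nonpositive and then nonnegative. All weighted tail sums of both sequences are therefore nonnegative. Since

$$\sum_{j>l}\binom mj\Big(\frac{2j}m-1\Big)=\binom{m-1}l,$$

this proves $0\le\psi\le1$.

Write $p=(1+a)/2$ and $q=1-p$, and note that the formula for $W_l$ gives $W_{-1}=W_m=0$. Then

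$$a\,\mathbb E\psi(X')=\tau(p-q)\sum_{l=0}^{m-1}W_l\,p^lq^{m-1-l}=\tau\sum_{j=0}^m(W_{j-1}-W_j)\,p^jq^{m-j}=\tau\phi(a).$$

This is part 1. It shows that $a\phi(a)\ge0$ and $\tau|\phi(a)|\le|a|$, which gives part 2. ∎

**Theorem 3.** *If the groups are disjoint and $\mathcal G$ is acyclic, there is a sound and faithful post-processor for group envy-freeness of cost $O\big(g^2\gamma^{-2}\log(d/(\epsilon\gamma))\big)$.*

*Proof.* Number the groups so that every arc $(i,j)$ has $i<j$ and the groups with outgoing arcs are $1,\dots,p$. For each $i\le p$, choose an arc $(i,i^*)$ and put

$$a_i=-\mathrm{envy}_{ii^*}(h),\qquad \xi_i(x)=\mathbb 1[x\in G_i]\,\big(h(x)-q_{i^*}(h)\big).$$

For every arc $(i,j)$, disjointness gives $\mathrm{envy}_{ij}(\xi_i)=-a_i$, and $\mathrm{envy}_{ij}(\xi_l)=0$ for $l\notin\{i,j\}$. Also $|\mathrm{envy}_{ij}(\xi_j)|\le1$ when $j\le p$. Set

$$\tau=\frac\gamma2,\qquad \kappa_i=\frac{\epsilon}{2dp}\Big(\frac\tau2\Big)^i,\qquad \delta=\frac{\kappa_p\tau}{2},$$

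and take the least $m$ with $e^{-m\tau^2/2}\le\delta/(3g^2)$.

A query to a random member of $G_i$ gives a coin of mean $a_i$. With $\phi$ as in Lemma 4, let $V_i=\prod_{l\le i}\phi(a_l)^2$. Then $1=V_0\ge V_1\ge\dots\ge V_p\ge0$. Using two independent copies of $F(X)$ per group, we can form products with mean $V_p$ or with mean $V_{i-1}\phi(a_i)$. These products lie in $[-e^{-m\tau^2/2},1]\subseteq[-1/d,1]$.

Independently, sample $m$ members of each group and *accept* if all empirical envies of $h$ are at most $-\tau$. Let $P$ be the probability of acceptance. The output is chosen as follows.

- With probability $1-\epsilon/2$, output $\mathcal U+\Lambda(h-\mathcal U)$, where $\Lambda$ is the acceptance indicator times the product with mean $V_p$.
- For each $i\le p$, with probability $\epsilon/(2p)$, output $\mathcal U+d^{-1}(\tau/2)^i\Lambda_i\xi_i$, where $\Lambda_i$ is the product with mean $V_{i-1}\phi(a_i)$.

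All these outputs are classifiers. The cost is at most $3gm$, and

$$\bar h_u=\mathcal U+(1-\epsilon/2)\,PV_p\,(h-\mathcal U)+\sum_{i\le p}\kappa_iV_{i-1}\phi(a_i)\,\xi_i.$$

Consider the envy on an arc $(i,j)$. If $\mathrm{envy}_{ij}(h)>0$, then $P\le\delta$. So the term in $h-\mathcal U$ always contributes at most $\delta V_i$. By Lemma 4(2), the term in $\xi_i$ contributes at most $-\kappa_i\tau V_i$. The term in $\xi_j$, if present, contributes at most $\kappa_jV_{j-1}\le\kappa_i\tau V_i/2$. The total is at most $(\delta-\kappa_i\tau/2)V_i\le0$, which proves soundness.

If $h$ has margin $\gamma=2\tau$, then Hoeffding's inequality and Lemma 4(3) give

$$PV_p\ge1-(g^2+4g)e^{-m\tau^2/2}\ge1-\epsilon/2.$$

Hence $\bar h_u$ is a mixture of classifiers with weight at least $1-\epsilon$ on $h$. ∎

## 5 GROUP EQUITABILITY

An equality constraint has no slack with which to offset an error. Nevertheless, equitability needs no $\log n$ term.

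Partition $N$ into *cells* $C_1,\dots,C_K$ of individuals with identical group memberships. For disjoint groups, the cells are the groups. Call $t\in\mathbb R^K$ *equitable* if giving gain $t_c$ to each cell $C_c$ gives equal gains to the two groups of every arc. The equitable vectors form a linear subspace that contains the all-ones vector $\mathbf 1$.

In this section, let $\eta=\epsilon\gamma/15$. We say that $h$ has *margin $\gamma$* if its cell gains are within $\eta$, coordinatewise, of an equitable vector whose entries are all at least $\gamma$. For disjoint groups, this says that $h$ is nearly equitable and serves each group noticeably better than the uniform lottery does.

**Theorem 4.** *For arbitrary groups with $K$ cells, there is a sound and faithful post-processor for group equitability of cost $O\big(K(\epsilon\gamma)^{-2}\log(Kd/\epsilon)\big)$.*

*Proof.* Let $a_c=\mathrm{gain}_{C_c}(h)$. A query to a random member of $C_c$ gives a coin of mean $a_c$. Take the least $m$ with $\zeta:=e^{-m\eta^2/2}\le\epsilon/(8Kd)$.

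First estimate each $a_c$ by the average $\hat a_c$ of $m$ coins. Find an equitable vector $t$ with all entries at least $\gamma$ and $\|t-\hat a\|_\infty\le2\eta$. If there is none, output $\mathcal U$. Otherwise let $\tau=t-4\eta\mathbf 1$. This vector is equitable, and its entries lie in $[\eta,1]$.

Draw $m$ fresh coins from each cell, and apply Lemma 4 with threshold $\tau_c$ in cell $C_c$. On that cell, output $\mathcal U+\Lambda_c(h-\mathcal U)$, where

$$\Lambda_c=\psi_c(X_c')\prod_{l\ne c}F_l(X_l)\in[-1/d,1].$$

Condition on the first stage. By independence and Lemma 4(1), the expected gain of cell $C_c$ is

$$a_c\,\mathbb E\Lambda_c=\tau_c\prod_{l=1}^K\phi_l(a_l). \tag{4}$$

The product does not depend on $c$. The vector of expected gains is therefore a multiple of $\tau$, and is equitable. Averaging over the first stage proves soundness.

Suppose $h$ has margin $\gamma$. With probability at least $1-2K\zeta$, we have $\|\hat a-a\|_\infty\le\eta$. In that event $t$ exists, $\eta\le a_c-\tau_c\le7\eta$, and $a_c\ge\gamma-\eta$. By (4) and Lemma 4(3),

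$$\mathbb E\Lambda_c\ge\Big(1-\frac{7\eta}{\gamma-\eta}\Big)(1-2K\zeta)\ge1-\frac\epsilon2-2K\zeta.$$

The distance from $\bar h_u$ to $h$ is thus at most $\epsilon/2+4K\zeta\le\epsilon$. ∎

This procedure visits every cell, whereas Theorem 1 does not. We show that the difference is unavoidable, using the polynomial method for decision trees [11].

Write $\omega(x)=(\omega_1(x),\dots,\omega_g(x))$, so that $\mathbb A_N\omega(x)=\mathbf 1$. Let $\sigma$ be the least size of a set $T\subseteq N$ with $\mathbf 1\in\operatorname{span}\{\omega(x):x\in T\}$.

**Theorem 5.** *Suppose $\mathcal G$ is connected as an undirected graph. A post-processor that is sound for group equitability and has cost below $\sigma-1$ gives every group gain zero, under every profile. Moreover, whenever $g\ge2$ is a power of two that divides $n$, there are $g$ groups of size at least $n/2$ with $\sigma=K=g$.*

*Proof.* Fix a profile $u$ and a sound post-processor of cost $s$. For $T\subseteq N$, let $u^T$ agree with $u$ on $T$ and equal $\mathcal U$ elsewhere. By soundness, all groups have the same gain $\Gamma(T)$ under $u^T$. Individuals outside $T$ have gain zero, so

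$$\Gamma(T)\,\mathbf 1=\frac1n\sum_{x\in T}\langle u_x-\mathcal U,\ \bar h_{u^T}(x)\rangle\,\omega(x). \tag{5}$$

Hence $\Gamma(T)=0$ whenever $|T|<\sigma$.

Each query depends on one bit of the indicator vector of $T$. Each coordinate of $\bar h_{u^T}(x)$ is therefore a polynomial of degree at most $s$ in these bits. By (5), $\Gamma$ is a multilinear polynomial of degree at most $s+1$. Möbius inversion determines its coefficients from its values on sets of size at most $s+1$. If $s+1<\sigma$, all these values vanish, and so $\Gamma(N)=0$.

For the example, split $N$ into $g$ equal blocks indexed by $z\in\mathbb F_2^{\log_2g}$. For each $y$ in the same space, let $G_y$ be the union of the blocks with $y\cdot z=0$. Each group has at least $n/2$ members, and the cells are the blocks.

On block $z$, we have $\omega_0=1$ and $\omega_y=1+(-1)^{y\cdot z}$ for $y\ne0$. Subtracting the row $y=0$ from the other rows gives a Hadamard matrix, so the $g$ block vectors are linearly independent. Their average is $\mathbf 1$, so every block is needed to span $\mathbf 1$. ∎

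To compare the two notions on these groups, take $\gamma\le1/2$. Let everyone have utility one for class 1, and let $h$ assign that class. A faithful post-processor must give positive gain, so equitability costs at least $g-1$ queries. Theorem 4 matches this up to a logarithmic factor when $d$, $\gamma$, and $\epsilon$ are constant. When $g=n$, equitability requires $n-1$ queries, while envy-freeness on all pairs of the same groups requires only $O(\log n)$.

## 6 DISCUSSION

The impossibility of post-processing without utilities disappears after a small survey. The size of that survey depends on different things for the two notions. For envy-freeness, a cycle of inequalities behaves almost like an equality when the groups agree, and $\log n$ queries are needed to depart from it when they disagree. For equitability, equalities among large groups can imply equalities among many small ones, each of which must then be visited.

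Exactness here concerns the lotteries that individuals face, including the randomness of the survey. Theorem 2 shows that fairness in every run would cost linearly many queries. It also shows that some margin is needed for a logarithmic bound. Our lower bounds concern the largest number of queries in a run, and do not apply to the expected number.

Several quantitative questions remain. We do not know whether the factor $(\alpha\gamma)^{-4}$ in Theorem 1 can be reduced to $(\alpha\gamma)^{-2}$, or whether the factor $d^{-2}$ in Theorem 2 can be removed. The procedure of Theorem 1 also enumerates $|\mathcal G|^{O(1/(\alpha\gamma)^2)}$ classifiers. It runs in polynomial time for constant $\alpha\gamma$, and a fully polynomial version would be desirable.
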